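# Mobile Facility Location under Arbitrary Symmetric Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *mobile facility location*, facilities and clients start at nodes of a metric and move until every client shares a node with a facility. The problem has been studied for two objectives, the total movement and the maximum movement. We ask what can be done for an arbitrary symmetric norm of the vector of distances traveled. For $n$ facilities and clients, listed individually, we give a randomized polynomial time $O(\log\log n)$-approximation. The algorithm computes a list of solutions without looking at the norm. With high probability, every solution is matched by a member of the list that is within $O(\log\log n)$ of it in all symmetric norms at once. That member also loses nothing on the total or maximum movement of the facilities, and only a constant factor on those of the clients.

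The main step is an algorithm for bipartite perfect matching with logarithmically many budgets. It also gives an $O(\log\log n)$-approximation for minimum-norm perfect matching in $n$-node bipartite graphs. For mobile facility location we further obtain a constant ratio in randomized quasi-polynomial time. We show that the natural LP relaxation has gap $\Omega(\sqrt{\log n})$, and that a polynomial time ratio of $o(\log\log n)$ would carry over to minimum-norm shortest paths in undirected graphs, where we know of no such result.

## 1 Introduction

Suppose that a health authority runs a fleet of mobile clinics. Each clinic drives from its depot to some town, and each patient travels to the nearest town that has a clinic. A plan with a small total distance may send a few people on very long trips. A plan with a small maximum distance may make nearly everyone travel that far. The authority is likely to care about the whole range in between: the longest trip, the longest ten, the longest hundred, and so on.

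Formally, we are given a finite metric $(V,d)$ with rational distances, and nonempty sets $F$ of facilities and $C$ of clients, each starting at a node. We call facilities and clients *pebbles* and write $n=|F|+|C|$. Several pebbles may share a node, but they are listed individually; in other words, demands are given in unary. A solution chooses a destination $v_j$ for each facility $j$, and each client then goes to the nearest point of $S=\{v_j:j\in F\}$. Its *movement vector* is $(y,z)\in\mathbb R^n$, where $y_j=d(j,v_j)$ and $z_i=d(i,S)$.

A norm $f$ on $\mathbb R^n$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. In *minimum-norm mobile facility location*, or MN-MFL, we have a value oracle for such a norm and wish to minimize $f(y,z)$. Besides the $\ell_p$ norms, this covers goals such as meeting, for every $k$, a prescribed bound on the sum of the $k$ longest trips.

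The cases $f=\ell_1$ and $f=\ell_\infty$ come from the movement framework of Demaine et al. [10], and are the subject of the paper of Friggstad and Salavatipour [13]. Both have constant-factor approximations, but for unrelated reasons. For the maximum one simply leaves the facilities in place, while for the total one rounds an LP. It is natural to ask whether a single algorithm can handle these two objectives and everything between them. To our knowledge this question has not been considered.

**Related Works:** Friggstad and Salavatipour [13] gave an 8-approximation for total movement and showed that this case generalizes $k$-median. They also proved that the factor 2 observed in [10] for maximum movement is optimal unless $P=NP$. Ahmadian, Friggstad and Swamy [1] improved the ratio for total movement to $3+\epsilon$ by local search. Swamy [17] obtained ratio 8 for arbitrary facility movement costs through the matroid median problem.

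When facilities are placed for free, general norms are well understood. Chakrabarty and Swamy [7] gave a constant-factor approximation for $k$-clustering under every symmetric norm. They guess a logarithmic number of statistics of the optimum and round an LP that respects them. Alamdari and Shmoys [3] had earlier treated the $k$-median and $k$-center objectives together. We will see that the LP approach cannot give a constant once facilities pay to move.

The closest work to ours is that of Chen, Li, Rabani and Zhang [9], who reduce minimum-norm problems to problems with logarithmically many budgets. They obtain an $O(\log\log n)$-approximation for $s$–$t$ path, and exhibit large integrality gaps for paths and perfect matchings. For perfect matching they obtain a constant factor, but with a matching that may leave an $\epsilon$ fraction of the nodes uncovered. The multi-budget rounding of [8] also gives up perfect matchings. We cannot do so, because one unmatched node may stand for a large group of clients with no facility nearby.

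**Our results:** Our main result is the following.

**Theorem 1.1** *There is a randomized $O(\log\log n)$-approximation algorithm for MN-MFL that runs in time polynomial in $n$ and the size of the metric.*

It follows from a stronger statement, in which the algorithm is not given a norm.

**Theorem 1.2** *In time polynomial in $n$ and the size of the metric, a randomized algorithm can output a list of solutions for which the following holds with probability at least $1-2^{-n}$. For every solution $(y^*,z^*)$, some single member $(y,z)$ of the list satisfies:*

*(a) $\|y\|_1\le\|y^*\|_1$ and $\|y\|_\infty\le\|y^*\|_\infty$;*

*(b) $\|z\|_1\le O(1)\cdot\|z^*\|_1$ and $\|z\|_\infty\le5\|z^*\|_\infty$;*

*(c) $f(y,z)\le O(\log\log n)\cdot f(y^*,z^*)$ for every symmetric norm $f$.*

By (a), the ratio of Theorem 1.1 survives a hard budget on the facilities' total travel. The proof also allows $y_j$ to be any nonnegative rational cost of the destination that is zero when $j$ stays put. This includes the facility weights proposed in the conclusion of [13].

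The main ingredient is a theorem about matchings. Let $H$ be a bipartite graph with $m$ nodes on each side. Each edge $e$ has a nonnegative integer *length* $\ell(e)$ and a *load vector* $a(e)\in\mathbb Q_{\ge0}^T$, and both extend to edge sets by summation. A perfect matching $M$ is *light* if $a_s(M)\le1$ for all $s=1,\dots,T$. Put
$$h=\lceil\log_2m\rceil,\qquad \alpha=\lceil\log_2(4T+h+1)\rceil .$$

**Theorem 1.3** *There is a deterministic algorithm with running time $2^{O(T)}$ times a polynomial in the input size that does the following. If $H$ has a light perfect matching, it returns a perfect matching $M$ that is no longer than any light one and satisfies*
$$\max_s a_s(M)\le10\alpha,\qquad \sum_s a_s(M)\le6T .$$

**Corollary 1.4** *There is a deterministic polynomial time $O(\log\log m)$-approximation for finding a perfect matching of a bipartite graph that minimizes a symmetric norm of its nonnegative edge weights.*

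We do not obtain a constant ratio for MN-MFL in polynomial time. The next two theorems indicate where that question stands.

**Theorem 1.5** *There is a randomized 45-approximation for MN-MFL whose running time is $n^{O(\log n)}$ times a polynomial in the size of the metric.*

**Theorem 1.6** *Let $\gamma$ be nondecreasing. A polynomial time $\gamma(n)$-approximation for MN-MFL gives a polynomial time $(1+1/N)\,\gamma(N^5+N)$-approximation for minimum-norm $s$–$t$ path in undirected graphs with $N$ nodes.*

So any asymptotic improvement of Theorem 1.1 would also improve the ratio of [9] for undirected paths.

**Remark:** Several of our tools are borrowed.

- Guessing statistics of the optimum follows [7, 9].
- Our clustering is the filtering of Hochbaum and Shmoys [15], with the random pivots of Ailon, Charikar and Newman [2].
- Chaining intersecting balls across scales adapts the path packing of Bajpai et al. [5].
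- Improving a matching along cycles of bounded added cost appears in [11, 12], and the ratio used to meet one budget exactly appears in [14].
- The dynamic program, with its rounded load vectors and merged budgets, is modeled on the path algorithm of [9].
- Polynomial potentials are standard in load balancing [4].

The new point in Theorem 1.3 is that budgets are merged adaptively. A single potential keeps all loads small and also keeps the number of budgets that need individual attention small.

Section 2 derives Theorems 1.1, 1.2 and 1.5 and Corollary 1.4 from Theorem 1.3, which is proved in Section 3. Section 4 gives the integrality gap, and Section 5 proves Theorem 1.6.

## 2 An $O(\log\log n)$-Approximation Algorithm

We write $\ell_{jv}$ for the cost of moving facility $j$ to node $v$. After scaling, these costs are nonnegative integers. The only other property we use is that staying in place costs zero.

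### 2.1 Outline of the Algorithm

Fix a target solution $(y^*,z^*)$ with destination set $S^*$. The algorithm has four steps.

**Step 1: Guessing the tail counts.** For $O(\log n)$ distances, we guess approximately how many pebbles move farther than that distance in the target. These numbers determine every symmetric norm up to a constant factor.

**Step 2: Clustering at every scale.** At each scale we cluster the clients around random pivots. For any fixed solution, the clusters whose pivots are badly served contain, in expectation, as many clients as are badly served.

**Step 3: Building a bipartite graph.** Each cluster must take a facility, share the facility of a cluster at a smaller scale, or go without. These choices form a perfect matching, and the guesses of Step 1 become its budgets.

**Step 4: Finding the matching.** We apply Theorem 1.3 and read a solution off the matching.

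The list consists of the solutions obtained from all guesses and polynomially many random clusterings.

### 2.2 Guessing the Tail Counts

For a nonnegative vector $u$, let $N_u(r)$ be the number of entries larger than $r$. Let $\mathrm{Top}_k(u)$ be the sum of the $k$ largest entries, or of all entries if there are fewer than $k$. Then
$$\mathrm{Top}_k(u)=\int_0^\infty\min\{k,N_u(r)\}\,dr. \tag{1}$$

We use the Ky Fan dominance theorem [6]. It states that if $\mathrm{Top}_k(u)\le\gamma\,\mathrm{Top}_k(u^*)$ for all $k$, then $f(u)\le\gamma f(u^*)$ for every symmetric norm $f$. If this hypothesis holds for $y,y^*$ and for $z,z^*$, then it also holds for $(y,z),(y^*,z^*)$. Let $L=\lceil\log_2n\rceil$.

**Lemma 2.1** *Let $u,u^*$ be nonnegative vectors with at most $n$ entries. Put $R=\|u^*\|_\infty$ and $r_t=2^{t-L}R$, and suppose $\|u\|_\infty\le cR$. Then for every $k\ge1$,*
$$\mathrm{Top}_k(u)\le cR+c\sum_{t=0}^{L-1}r_t\min\{k,N_u(cr_t)\},$$
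$$\sum_{t=0}^{L-1}r_t\min\{k,N_{u^*}(r_t)\}\le2\,\mathrm{Top}_k(u^*).$$
*In particular, if $\gamma\ge1$ and $N_u(cr_t)\le\gamma N_{u^*}(r_t)$ for all $t<L$, then $\mathrm{Top}_k(u)\le c(1+2\gamma)\mathrm{Top}_k(u^*)$.*

**Proof.** The integrand in (1) is nonincreasing. For $u$, the interval $[0,cr_0]$ contributes at most $cr_0n\le cR$. The interval $[cr_t,cr_{t+1}]$ has length $cr_t$, and nothing is contributed beyond $cr_L$. This gives the first inequality. For the second, integrate over the intervals $[r_t/2,r_t]$. The last claim follows because $R\le\mathrm{Top}_k(u^*)$. □

We guess $R_y=\|y^*\|_\infty$ and $R_z=\|z^*\|_\infty$, each of which has polynomially many possible values. Set
$$\rho_t=2^{t-L}R_y,\qquad r_t=2^{t-L}R_z\qquad(0\le t\le L).$$

For $t<L$ we also guess $Y_t$, the least power of two that is at least $\max\{1,N_{y^*}(\rho_t)\}$. We define and guess $Z_t$ in the same way from $N_{z^*}(r_t)$. Each of the two sequences is nonincreasing with values in $\{1,2,4,\dots,2^L\}$, so it has at most $\binom{2L}{L}\le4n^2$ possibilities.

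Since the counts are positive whenever the maximum is positive,
$$Y_t\le2N_{y^*}(\rho_t)\ \text{ if }R_y>0,\qquad Z_t\le2N_{z^*}(r_t)\ \text{ if }R_z>0. \tag{2}$$

### 2.3 Clustering at Every Scale

Independently for each level $t=0,\dots,L$, we run the following procedure. While unclustered clients remain, choose one of them, $p$, uniformly at random. Form a cluster of all unclustered clients within distance $2r_t$ of $p$.

We call $p$ the *pivot* and $\sigma=(p,t)$ a *slot*. The slot's weight $W(\sigma)$ is the size of the cluster, and its ball is $B_\sigma=\{v\in V:d(p,v)\le r_t\}$. Pivots of one level are more than $2r_t$ apart, so the balls of one level are disjoint.

A slot is *missed* if its ball contains no point of $S^*$. No slot of level $L$ is missed, because $r_L=R_z$. We call the clustering *good* for $S^*$ if, for every $t<L$, the missed slots of level $t$ have total weight at most $2N_{z^*}(r_t)$.

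**Lemma 2.2** *The clustering is good for $S^*$ with probability at least $1/(2n)$.*

**Proof.** Fix a level $t$, and let $q(i,p)$ be the probability that client $i$ joins a cluster with pivot $p$. This is zero unless $d(i,p)\le2r_t$. In that case, it is the probability that $p$ is chosen in a round at whose start both $i$ and $p$ are unclustered. In any such round the two are equally likely to be chosen. Hence $q(i,p)=q(p,i)$.

The expected weight placed on $p$ is therefore $\sum_iq(i,p)=\sum_iq(p,i)=1$. A slot $(p,t)$ is missed exactly when $z^*_p>r_t$, so the expected missed weight is $N_{z^*}(r_t)$. By Markov's inequality, level $t$ meets its bound with probability at least $1/2$. The levels are independent, and $2^{-L}\ge1/(2n)$. □

For each candidate value of $R_z$ we draw $2n(|V|+n)$ independent clusterings. The set $S^*$ determines $z^*$ and $R_z$, and there are at most $2^{|V|}$ such sets. So, except with probability $2^{|V|}e^{-|V|-n}\le2^{-n}$, every target has a good clustering among those drawn.

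### 2.4 Building the Bipartite Graph

The left side of $H$ consists of the slots and $|F|$ filler nodes. The right side consists of a copy of each slot and the facilities. Thus $m\le n(L+1)$.

There are $T=4L$ load coordinates. Each $t<L$ has one *facility coordinate* and one *client coordinate*, and there are $2L$ identical *sum coordinates*. The edges are as follows, with all unspecified lengths and loads equal to zero.

- **Direct edges.** Slot $\sigma$ is joined to facility $j$ by an edge $e$ of length $\ell(e)=\min_{v\in B_\sigma}\ell_{jv}$, provided this is at most $R_y$. The edge has load $1/Y_t$ on facility coordinate $t$ for each $t<L$ with $\ell(e)>\rho_t$.
- **Relay edges.** Slot $\sigma$ is joined to the copy of each slot $\sigma'$ of lower level with $B_\sigma\cap B_{\sigma'}\ne\emptyset$.
- **Idle edges.** A slot $\sigma$ of level $t<L$ is joined to its own copy. This edge has load $W(\sigma)/(2Z_t)$ on client coordinate $t$. On each sum coordinate it has load $2^tW(\sigma)\big/\big(2\sum_{t'<L}2^{t'}Z_{t'}\big)$.
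- **Filler edges.** Each filler node is joined to every right node.

**Lemma 2.3** *If the guesses are correct and the clustering is good, then $H$ has a light perfect matching of length at most $\|y^*\|_1$.*

**Proof.** Each missed slot takes its idle edge. Every other slot selects a facility whose target destination lies in its ball. Since the balls of one level are disjoint, the slots that select a given facility $j$ have distinct levels. List them by increasing level.

The first slot in this list takes its direct edge to $j$, which has length at most $y^*_j\le R_y$. Each later slot takes the relay edge to the copy of its predecessor. This edge exists because both balls contain the destination of $j$. No right node is used twice, and the filler nodes take the remaining ones.

The matching has length at most $\|y^*\|_1$. At most $N_{y^*}(\rho_t)\le Y_t$ of its direct edges are longer than $\rho_t$. Its idle slots of level $t$ have total weight at most $2Z_t$. Hence every load is at most 1. □

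Conversely, a perfect matching $M$ defines a solution. A facility matched to a slot $\sigma$ moves to its cheapest node of $B_\sigma$, and the other facilities stay where they are. Let $U_t$ be the total weight of the slots of level $t$ that use idle edges in $M$.

**Lemma 2.4** *This solution $(y,z)$ has $\|y\|_1=\ell(M)$, $\|y\|_\infty\le R_y$ and $\|z\|_\infty\le5R_z$. For each $t<L$, the count $N_y(\rho_t)$ is $Y_t$ times the load of $M$ on facility coordinate $t$, and $N_z(5r_t)\le U_t$.*

**Proof.** The claims about $y$ are immediate from the construction. For $z$, we show by induction on $t$ that the pivot of a non-idle slot $(p,t)$ is within $3r_t$ of some destination. This is clear if the slot uses a direct edge.

Suppose instead that it uses a relay edge to the copy of $(p',t')$. That copy is then taken, so $(p',t')$ is not idle, and $p'$ is within $3r_{t'}$ of a destination. The two balls intersect, so $d(p,p')\le r_t+r_{t'}$. Thus $p$ is within $r_t+4r_{t'}\le3r_t$ of a destination.

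Every client in the cluster of a non-idle slot of level $t$ therefore moves at most $5r_t$. This gives $N_z(5r_t)\le U_t$. It also gives $\|z\|_\infty\le5R_z$, since level $L$ has no idle edges. □

### 2.5 Putting it all Together

**Proof of Theorem 1.2.** For each guess and each clustering, we run the algorithm of Theorem 1.3 and add the resulting solution, if any, to the list. Since $T=4L$, this takes polynomial time, and $\alpha=O(\log\log n)$.

Consider the correct guesses and a good clustering. Part (a) and the bound on $\|z\|_\infty$ follow from Lemmas 2.3 and 2.4.

If $R_y=0$ then $y=0$, and if $R_z=0$ then $z=0$. In either case the remaining claims about that vector are trivial. Otherwise, (2) and the load bound $10\alpha$ give
$$N_y(\rho_t)\le20\alpha\,N_{y^*}(\rho_t),\qquad N_z(5r_t)\le U_t\le20\alpha Z_t\le40\alpha\,N_{z^*}(r_t).$$
Lemma 2.1 and Ky Fan dominance now give (c) with factor $5(1+80\alpha)$.

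Finally, the $2L$ sum coordinates carry equal loads, and all loads together are at most $6T=24L$. So each sum coordinate has load at most 12. By (2) and Lemma 2.1 with $k=n$,
$$\sum_{t<L}r_tU_t\le24\sum_{t<L}r_tZ_t\le48\sum_{t<L}r_tN_{z^*}(r_t)\le96\|z^*\|_1.$$
The first inequality of Lemma 2.1 then gives $\|z\|_1\le5R_z+480\|z^*\|_1\le485\|z^*\|_1$. □

Theorem 1.1 follows by returning the member of the list with the smallest norm.

### 2.6 Two Variations

**Proof of Corollary 1.4.** Treat the edge weights of an optimal matching as the vector $y^*$ of Section 2.2, with $n=m$. Guess $R_y$ and the numbers $Y_t$, and delete the edges heavier than $R_y$. Give each edge length zero, and load $1/Y_t$ on each coordinate $t<L$ for which its weight exceeds $\rho_t$. The optimal matching is light. Theorem 1.3 with $T=L$ and Lemma 2.1 give ratio $1+40\alpha$. □

**Proof of Theorem 1.5.** We replace Step 4 by the exact matching algorithm of Mulmuley, Vazirani and Vazirani [16]. Given nonnegative integer edge weights and a target value, it finds a perfect matching of exactly that weight with probability at least $1/2$, if one exists. Its running time is polynomial in the size of the graph and the largest weight.

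Discard the sum coordinates. Multiply facility coordinate $t$ by $Y_t$ and client coordinate $t$ by $2Z_t$. All loads become integers, and any perfect matching has total at most $n$ in each of the $2L$ coordinates. Writing load vectors as numbers in base $n+1$ therefore causes no carries.

We try all of the at most $(n+1)^{2L}$ admissible totals, with repetitions. By Lemma 2.3, this finds a light perfect matching with high probability. Lemma 2.4 and (2) then allow $\gamma=2$ for $y$ and $\gamma=4$ for $z$ in Lemma 2.1. The ratio is $5(1+8)=45$. □

## 3 Perfect Matching With Many Budgets

In this section we prove Theorem 1.3. We repeatedly switch the current matching along a cycle that adds little load.

In the time allowed, a dynamic program can track only about $T/\alpha$ quantities. We could merge the coordinates into fixed blocks of size $\alpha$, but this loss would multiply the logarithmic loss of the potential argument. Instead we track individually the coordinates that are currently heavily loaded, and merge only the others. The two losses then add.

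### 3.1 Finding a Cycle

In the next lemma, cycles are simple and directed, and a loop counts as a cycle.

**Lemma 3.1** *Consider a directed multigraph on $m$ nodes in which each arc has a rational weight and a vector $b(e)\in\mathbb Q_{\ge0}^{T'}$. In time $(h+2)^{O(T')}$ times a polynomial, we can do one of the following:*

- *find a negative cycle $Z$ with $b(Z)\le2$ in every coordinate; or*
- *correctly report that no negative cycle has $b(Z)\le1$ in every coordinate.*

**Proof.** Let $\delta=1/(4(h+1))$, and consider the grid of numbers $(1+\delta)^i/(4m)$ for $i\ge0$. A *label* is a vector of grid values that are at most 2. There are $(h+2)^{O(T')}$ labels.

We build tables of walks in rounds $0,\dots,h$. Each table keeps one walk of least weight for every start node, end node and label.

- The candidates in round 0 are the single arcs and the empty walks. Each is labeled by its vector $b$, rounded up to the grid.
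- The candidates in a later round are the concatenations of two walks from the previous table. Each is labeled by the sum of the two labels, rounded up to the grid.

We discard any candidate whose rounded vector exceeds 2 in some coordinate.

The label of a walk dominates its true vector. A negative closed walk in the last table splits into cycles, one of which is negative. That cycle has $b\le2$, and we return it.

Now suppose that a negative cycle with $b\le1$ exists. Pad it with empty walks to $2^h<2m$ pieces, and combine the pieces along a balanced binary tree. The first rounding maps $x$ to at most $(1+\delta)(x+1/(4m))$. Each later rounding multiplies by at most $1+\delta$. Every rounded vector in the tree is therefore at most
$$(1+\delta)^{h+1}\Big(1+\frac{2^h}{4m}\Big)\le\tfrac32e^{1/4}<2$$
in each coordinate, so none is discarded.

By induction on the rounds, each node of the tree has a table entry with the same ends, the same label, and no greater weight. So the last table contains a negative closed walk. □

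### 3.2 The Potential

Define
$$\psi(x)=\Big(\frac{x}{4\alpha}\Big)^{\alpha},\qquad \phi(x)=x+\psi(x),\qquad \Phi(M)=\sum_{s=1}^T\phi(a_s(M)).$$
The linear term limits how many coordinates are heavily loaded, and the power limits the largest load.

Let $M$ be a perfect matching with $\Phi(M)<4T$, and write $x=a(M)$. Coordinate $s$ is *high* if $x_s>\alpha$ and *low* otherwise. Fewer than $4T/\alpha$ coordinates are high.

Make each high coordinate a block by itself. Split the low coordinates into at most $T/\alpha+1$ blocks of size at most $\alpha$. Let $b(e)$ list the average of $a(e)$ over each block, so that $b(e)$ has $T'\le5T/\alpha+1$ entries.

Set $c_s=2$ if $s$ is high and $c_s=2\alpha$ if $s$ is low. Any edge set $Z$ with $b(Z)\le2$ satisfies
$$a_s(Z)\le c_s\ \text{ for all }s,\qquad\sum_sa_s(Z)\le2T. \tag{3}$$

We charge for added load at the prices $P_s=\phi'(x_s+c_s)$. We give credit for removed load at the prices $Q_s=\phi(x_s)/x_s$, with $Q_s=0$ if $x_s=0$. Note that $Q\cdot x=\Phi(M)$.

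**Lemma 3.2** *We have $\sum_sP_s<7T/2$. Moreover, suppose that $M'$ is obtained from $M$ by removing edges of total load $a^-$ and adding edges of total load $a^+\le c$. Then*
$$\Phi(M')\le\Phi(M)+P\cdot a^+-Q\cdot a^-.$$

**Proof.** We have $\psi'(x)=\frac14(x/(4\alpha))^{\alpha-1}$. If $s$ is low, then $x_s+c_s\le3\alpha$, so $\psi'(x_s+c_s)\le1/4$. If $s$ is high, put $X=\max\{x_s,4\alpha\}$. Then
$$\psi'(x_s+2)\le\frac14\Big(\frac{X}{4\alpha}\Big)^{\alpha-1}\Big(1+\frac1{2\alpha}\Big)^{\alpha-1}\le\frac{\sqrt e}{4}\,\psi(X)\le\frac{1+\psi(x_s)}2 .$$
In both cases $P_s\le\frac32+\frac12\phi(x_s)$. Summing gives $\sum_sP_s\le\frac32T+\frac12\Phi(M)<\frac72T$.

For the second claim, $\phi$ is convex with $\phi(0)=0$, and $0\le a^-_s\le x_s$. Hence $\phi(x_s-a_s^-)\le\phi(x_s)-Q_sa_s^-$. Adding $a_s^+$ keeps the argument at most $x_s+c_s$, so it raises $\phi$ by at most $P_sa_s^+$. □

### 3.3 The Exchange Procedure

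Fix an integer length budget $\Lambda\ge0$. Add to $H$ an artificial perfect matching whose edges have length $\Lambda+1$ and zero load, allowing parallel edges. This is our initial matching $M$, and it has $\Phi(M)=0$.

As long as $\ell(M)>\Lambda$, we will maintain $\Phi(M)<4T$. We can thus define
$$\lambda=\frac{\ell(M)-\Lambda}{4T-\Phi(M)}>0 .$$

Let $M_u$ be the edge of $M$ at a left node $u$. We form a directed multigraph on the left nodes. Each edge $e=uw$ gives an arc from $u$ to the node that $M$ matches with $w$. This arc has vector $b(e)$ and weight
$$\omega(e)=\ell(e)-\ell(M_u)+\lambda\big(P\cdot a(e)-Q\cdot a(M_u)\big)+\frac{\lambda T}{2m}.$$

We run Lemma 3.1 on this graph. If it finds no cycle, the procedure fails. Otherwise, each node $u$ on the cycle replaces $M_u$ by the edge of its outgoing arc. This permutes the partners of those nodes, so the result is a perfect matching $M'$. If $\ell(M')\le\Lambda$ we return $M'$, and otherwise we continue from $M'$.

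**Lemma 3.3** *If $H$ has a light perfect matching $M^*$ with $\ell(M^*)\le\Lambda$, then the procedure does not fail.*

**Proof.** The $m$ arcs given by $M^*$ form disjoint cycles that cover the left nodes. Each of these cycles has $b\le1$. We know that $\ell(M^*)-\ell(M)\le-\lambda(4T-\Phi(M))$, that $a(M^*)\le1$, and that $Q\cdot x=\Phi(M)$. So the total weight of the cycles is at most
$$-\lambda\big(4T-\Phi(M)\big)+\lambda\Big(\sum_sP_s-\Phi(M)\Big)+\frac{\lambda T}2=\lambda\Big(\sum_sP_s-\frac72T\Big).$$
This is negative by Lemma 3.2. Hence one of the cycles is negative, and Lemma 3.1 returns a cycle. □

**Lemma 3.4** *If $\ell(M')>\Lambda$, then $\Phi(M')<4T$, and the next value of $\lambda$ is less than $(1-\frac1{8m})\lambda$.*

**Proof.** The cycle is negative and has at least one arc. By (3) and Lemma 3.2,
$$\ell(M')+\lambda\Phi(M')<\ell(M)+\lambda\Phi(M)-\frac{\lambda T}{2m}=\Lambda+4T\lambda-\frac{\lambda T}{2m}.$$
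Thus
$$0<\ell(M')-\Lambda<\lambda\big(4T-\Phi(M')\big)-\frac{\lambda T}{2m},$$
which shows that $\Phi(M')<4T$. Dividing by $4T-\Phi(M')\le4T$ gives the bound on the next value of $\lambda$. □

### 3.4 The Final Analysis

Initially $\lambda\le m(\Lambda+1)/(4T)$. Lengths are integers, so $\lambda\ge1/(4T)$ for as long as the procedure runs. By Lemma 3.4, it stops after $O(m\log(2m(\Lambda+1)))$ iterations, whether or not a light matching exists.

Since $h+2\le2^\alpha$, an iteration takes time
$$(h+2)^{O(T/\alpha+1)}\le2^{O(T+\alpha)}$$
times a polynomial, and $2^\alpha=O(T+\log m)$. All numbers used in an iteration are computed from the input, $\Lambda$ and the current matching, and have polynomial size.

A returned matching has length at most $\Lambda$, so it contains no artificial edge. Just before the last exchange we had $\Phi(M)<4T\le2^\alpha$. This implies $\sum_sx_s<4T$, and also $x_s<8\alpha$ for every $s$. By (3), the returned matching has all loads at most $10\alpha$ and total load at most $6T$.

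It remains to choose $\Lambda$. If a light perfect matching exists, the procedure succeeds when $\Lambda$ is the total length of all edges. By binary search we find a value $\Lambda$ at which it succeeds, such that either $\Lambda=0$ or it fails at $\Lambda-1$. By Lemma 3.3, no light perfect matching is shorter than $\Lambda$. This completes the proof of Theorem 1.3. □

## 4 Instances With Large Integrality Gap

Let $G=(V,E)$ be a connected undirected graph with positive edge lengths and distinct terminals $s,t$. Its *shift instance* with demand $D$ uses the shortest path metric of $G$. It has one facility at every node except $t$, and $D$ clients at every node except $s$. We identify a simple path with the vector of its edge lengths, padded with zeros.

**Lemma 4.1** *In a shift instance:*

*(i) Every simple $s$–$t$ path gives a solution with $z=0$ in which, up to order, $y$ is entrywise at most the path.*

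*(ii) From a solution with $z=0$ we can efficiently find a simple $s$–$t$ path $\Pi$ with $\mathrm{Top}_k(\Pi)\le\mathrm{Top}_k(y)$ for all $k$.*

*(iii) In any other solution, at least $D$ clients each move at least the smallest edge length.*

**Proof.** For (i), move each facility on the path one step towards $t$. Part (iii) holds because clients at the same node move equally far.

For (ii), the facilities must occupy all the client nodes. So their moves define a bijection $\mu:V\setminus\{t\}\to V\setminus\{s\}$. The sequence $s,\mu(s),\mu^2(s),\dots$ cannot repeat, and therefore reaches $t$. Expand each of these moves into a shortest path, and extract a simple $s$–$t$ path $\Pi$ from the resulting walk. Assign each edge of $\Pi$ to one move that uses it. Any $k$ edges of $\Pi$ are then assigned to at most $k$ moves, whose total length is at least theirs. □

The natural relaxation of MN-MFL adds to the LP of [13] a bound, for each $r$, on the fractional number of pebbles that move farther than $r$. The bounds are the tail counts $N_u(r)$ of a vector $u$, and the value of the relaxation is the least $f(u)$ for which it is feasible. Averages of integral solutions satisfy the constraints of [13], so the following gives a gap of $\Omega(\sqrt{\log n})$. It is a geometric version of the gap for paths in [9].

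**Proposition 4.2** *For arbitrarily large $n$ there are an instance, a symmetric norm $f$, a vector $u$ and a distribution over solutions with the following properties. For every $r\ge0$, the expected number of pebbles that move farther than $r$ is at most $N_u(r)$. Yet every solution has norm $\Omega(\sqrt{\log n})\cdot f(u)$.*

**Proof.** Join $s$ and $t$ by $p$ internally disjoint paths, where path $i$ has $p4^i$ edges of length $2^{-i}$. Take the shift instance with $D=p4^p$, so that $n=2^{O(p)}$. Let
$$f(w)=\max_k\ \mathrm{Top}_k(|w|)/\sqrt k .$$
Let $u$ have $4^i$ entries equal to $2^{-i}$ for each $i=1,\dots,p$, and zeros elsewhere.

Choose one of the $p$ paths uniformly at random and apply Lemma 4.1(i). The expected tail counts are at most those of $u$. If the $k$th largest entry of $u$ is $2^{-i}$, then $k\ge4^{i-1}$ and $\mathrm{Top}_k(u)<2^{i+1}$. Hence $f(u)\le4$.

On the other hand, each of the $p$ paths has norm at least $\sqrt p$. By Lemma 4.1(ii), so does every solution with $z=0$. By (iii), every other solution has norm at least $2^{-p}\sqrt D=\sqrt p$. □

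## 5 A Reduction From Shortest Paths

**Proof of Theorem 1.6.** We are given an undirected graph on $N$ nodes with nonnegative edge lengths, terminals $s,t$, and a symmetric norm $f$ on $\mathbb R^{N-1}$. Scale $f$ so that the standard basis vectors have norm 1. Let $OPT$ be the least norm of a simple $s$–$t$ path.

Guess the largest edge length $R\le OPT$ on an optimal path. We may assume $R>0$. Delete the longer edges, keep only the component of $s$, and raise every length below $R/N^2$ to that value. The optimum increases by at most $R/N\le OPT/N$. Every simple path now has norm at most $NR$.

Form the shift instance with $D=N^4$. It has $k<N$ facilities and at most $N^5+N$ pebbles. Let $\bar f(w)$ be the value of $f$ on the $k$ largest entries of $|w|$, padded with zeros. Define
$$g(w)=\max\{\bar f(w),\ \|w\|_1/N\}.$$
This is a symmetric norm, since $\bar f$ is the maximum of $f$ over all choices of $k$ coordinates.

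If $z=0$, then $\|y\|_1\le N\|y\|_\infty\le N\bar f(y,0)$, so $g(y,0)=\bar f(y,0)$. By Lemma 4.1(i), the MN-MFL instance with norm $g$ has optimum at most $(1+1/N)OPT$.

Now take any solution, of value $X$. If $z=0$, Lemma 4.1(ii) and Ky Fan dominance give a path of norm at most $X$. Otherwise, Lemma 4.1(iii) gives
$$X\ge\frac{D}{N}\cdot\frac{R}{N^2}=NR,$$
and then any simple $s$–$t$ path has norm at most $X$. Restoring the original edge lengths does not increase the norm of the path. □

## 6 Concluding Remarks

The main remaining question is whether MN-MFL has a constant-factor approximation in polynomial time. By Theorem 1.5, the problem is not NP-hard to approximate within 45 unless NP has randomized quasi-polynomial time algorithms. By Theorem 1.6, a constant ratio would also settle minimum-norm paths in undirected graphs. Our algorithm loses a factor of order $\log\log n$ in two separate places, the block size and the exponent of the potential, and an improvement would have to address both.

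Our running time is polynomial in the number of pebbles, whereas [13] allows demands written in binary. It would be interesting to handle such demands for succinctly described norms. Finally, Theorem 1.3 uses bipartiteness to turn alternating cycles into directed ones, and we do not know whether it extends to general graphs.
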